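# A cube-root law for the generalization error of wide neural networks in terms of data cover and the number of classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Lu, Tang and Karniadakis bounded the error of a classifier by the mean distance to the training set divided by the gap between classes, assuming that training produces a sufficiently smooth network. Their experiments led them to conjecture that the error is linear in a cover measure of this kind, with a slope of order $\sqrt K$ for $K$ classes. We determine the worst-case law for wide fully-connected ReLU networks of any depth, trained by gradient descent on the cross entropy. Let $\chi$ be the distance to the training set, averaged over sample sizes up to $n$ and divided by the gap. We prove that the error is at most $K^{1/3}\chi+K/n$ up to logarithmic factors, in every dimension and with no smoothness assumption. We also construct distributions on which the error of the fully trained network is of order at least $K^{1/3}\chi$. The worst-case law is therefore linear in the cover, and its exponent in the number of classes is exactly $1/3$. The averaging over sample sizes is necessary: without it, the bound fails by a power of $n$.

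## 1. Introduction

The error of a trained neural network is commonly split into approximation, optimization and generalization errors. For wide networks and data with separated classes, the first two can be made negligible. The remaining question is which properties of the data determine the third.

Three approaches are close to ours. The first uses the neural tangent kernel (Jacot et al., 2018; Arora et al., 2019) and assumes a margin in its feature space (Ji and Telgarsky, 2020; Chen et al., 2021). In terms of such a margin, the risk of cross-entropy training depends at most logarithmically on the number $K$ of classes (Schliserman and Koren, 2025). These results do not say how the margin relates to distances between inputs. Under class separation alone, the bound of Chen et al. (2021) is vacuous, as they point out. The second approach assumes geometric structure. Li and Liang (2018) obtain polynomial sample bounds for two-layer networks on mixtures of very tight clusters, and Dirksen et al. (2022) relate the separating power of random layers to coverings. The third approach combines coverings with the regularity of the classifier (von Luxburg and Bousquet, 2004; Gottlieb et al., 2014), and it requires that regularity to be known or imposed.

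Jin et al. (2020) followed the third approach. For a training set $\mathcal T$ and a test point $X$, their main theorem reads
$$
\mathcal E(f)\le \frac{\mathbb E_X\operatorname{dist}(X,\mathcal T)}{\min(\delta_0,\kappa\delta_{\mathcal T})}. \tag{1}
$$
Here $\delta_0$ and $\delta_{\mathcal T}$ are the population and empirical gaps between classes. The theorem assumes that the inverse modulus of continuity $\delta_f$ of the trained network is at least $\kappa\delta_{\mathcal T}$, for a constant $\kappa$. The authors noted the absence of a lower bound. From experiments with $K=10,20,100$, they conjectured that the error is proportional to their *cover complexity*, a normalized form of the numerator of (1), with a coefficient of order $\sqrt K$.

We determine which law of this form is guaranteed by training itself. Let $\chi_n$ be the distance to the training set, averaged over the sample sizes $1,\dots,n$ and divided by the gap. For networks of polynomial width and arbitrary depth we prove the following.

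- The expected error is at most $K^{1/3}\chi_n+K/n$, up to logarithmic factors. A high-probability version uses the length of the minimum spanning tree of the training set. The input dimension does not appear (Theorem 3.4).
- For every $K\ge8$ there are distributions on which the fully trained network has error of order at least $K^{1/3}\chi_n$ (Theorem 3.5). The nearest neighbor rule always has expected error at most $\chi_n$, so the factor $K^{1/3}$ is caused by the training.
- Inequality (1) with constant $\kappa$ can fail for these networks by a factor $n^{1/3-o(1)}$ (Proposition 3.7). The upper bound thus holds even where the smoothness assumption is false.

Section 2 describes the data, the network and its training. Section 3 states the bounds, Section 4 discusses their scope, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

We write $c,C$ for positive absolute constants and $c_l,C_l$ for positive constants that depend only on the depth $l$. Their values may change between occurrences.

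### 2.1. Separated data and their cover

Inputs lie in $\mathbb S=\{x\in[0,1]^d:\|x\|=1\}$. Data in the whole cube can be put in this form by $x\mapsto(x,\sqrt d)/\|(x,\sqrt d)\|$, which multiplies distances by a factor between $1/(2\sqrt d)$ and $1/\sqrt d$.

Let $K\ge2$. A distribution of $(X,Y)$ on $\mathbb S\times\{1,\dots,K\}$ has *gap* $\delta\in(0,1]$ if differently labeled points of its support are at distance at least $\delta$. The training set $\mathcal T$ consists of $n$ independent samples $(x_i,y_i)$. We write $\mathcal T_j$ for its first $j$ inputs and $\mathcal T^k$ for its inputs with label $k$. The distance to an empty set is infinite.

**Definition 2.1 (Averaged cover and tree length).** Put
$$
\chi_n=\frac1{n\delta}\sum_{j=1}^n\mathbb E\operatorname{dist}(X,\mathcal T_j).
$$
Let $M(\mathcal T)$ be the length of a Euclidean minimum spanning tree of the training inputs, and let $\bar M=M(\mathcal T)+\delta$.

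In terms of the total cover $\rho_{\mathcal T}$ of Jin et al., $\mathbb E_X\operatorname{dist}(X,\mathcal T)=\sqrt d\,(1-\rho_{\mathcal T})$. Joining each sample to its nearest predecessor gives $\mathbb EM(\mathcal T)\le n\delta\chi_n$. Traversing the tree twice gives a tour of length at most $2M(\mathcal T)$. Hence, for $0<r\le\bar M$,
$$
\text{a set of training inputs with pairwise distances}\ge r\text{ has at most }2\bar M/r\text{ elements.} \tag{2}
$$

### 2.2. Network and training

The network has $l\ge1$ hidden layers of width $m$ and the ReLU activation $\sigma$:
$$
x^{(0)}=x,\qquad x^{(j)}=\sqrt{2/m}\,\sigma(W_jx^{(j-1)}),\qquad Z(\theta,x)=W_{l+1}x^{(l)}\in\mathbb R^K .
$$
Its output is $f=\operatorname{softmax}Z$. All weights $\theta$ start as independent standard Gaussians and all are trained. With $L(\theta)=-\frac1n\sum_i\ln f_{y_i}(x_i)$, the iteration is
$$
\theta_{t+1}=\theta_t-\beta_t\nabla L(\theta_t),\qquad 0<\beta\le\beta_t\le\max(1,1/L(\theta_t)).
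$$
This includes every constant step size in $(0,1]$, as well as normalized steps. Training stops when $L\le e^{-\Lambda}$ for the first time. The expected error of the resulting network is
$$
\mathcal E(f)=\mathbb P\big(Z_Y(X)\le\max_{k\ne Y}Z_k(X)\big),
$$
and we set it to $1$ if training does not stop.

### 2.3. Setup for the error analysis

Let $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=\frac1\pi+\int_0^u\kappa_0$. Let $\Sigma_j$ be the $j$-fold iterate of $\kappa_1$. The tangent kernel is $\Theta(x\cdot x')$, where
$$
\Theta(u)=\sum_{j=0}^l\Sigma_j(u)\prod_{i=j}^{l-1}\kappa_0(\Sigma_i(u))=\sum_{p\ge0}a_pu^p,\qquad a_p\ge0,\quad\Theta(1)=l+1 .
$$
Its square-root singularity at $u=1$ is well known (Bietti and Bach, 2021; Chen and Xu, 2021). We use it in the following form.

**Lemma 2.2.** *For $0\le s\le1$ and $t\ge1$,*
$$
\Theta(1)-\Theta(1-s)\le C_l\sqrt s,\qquad \sum_{p\ge t}a_p\le \frac{C_l}{\sqrt t},\qquad \sum_{t\le p\le2t}a_p\ge\frac{c_l}{\sqrt t},\qquad a_1\ge c_l .
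$$
*Here $C_l$ and $1/c_l$ are at most polynomial in $l$.*

*Proof.* See Appendix A. ∎

For $\|x\|\le1$ let $\phi(x)=(\sqrt{a_p}\,x^{\otimes p})_{p\ge0}$, so that $\langle\phi(x),\phi(x')\rangle=\Theta(x\cdot x')$. Let $\mathcal H=\big(\bigoplus_p(\mathbb R^d)^{\otimes p}\big)\otimes\mathbb R^K$. An element $F\in\mathcal H$ defines scores $F_k(x)=\langle F,\phi(x)\otimes e_k\rangle$. Its *margin* at $(x,y)$ is $F_y(x)-\max_{k\ne y}F_k(x)$. For $k\ne y_i$ put
$$
\psi_{ik}=\phi(x_i)\otimes(e_{y_i}-e_k).
$$
Let $F^*$ be the element of least norm with $\langle F^*,\psi_{ik}\rangle\ge1$ for all these pairs, and let $B=\|F^*\|$. Proposition 3.1 below shows that $F^*$ exists.

The next statement is a finite-width form of the implicit bias of gradient descent (Soudry et al., 2018; Ji and Telgarsky, 2019).

**Proposition 2.3 (The trained network).** *Fix $\mathcal T$, $B_0\ge\max(1,B)$ and $0<\eta\le1/2$, and put $\zeta=C_l\ln(nK/\eta)$. Suppose that $\Lambda\ge2\zeta$ and $m\ge C_l(\Lambda B_0)^C$. The training run determines an element $F\in\mathcal H$ such that, for each fixed $x\in\mathbb S$, with probability at least $1-\eta$ training stops and:*

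*(i) $F=\sum\alpha_{ik}\psi_{ik}$ with $\alpha_{ik}\ge0$, $\sum\alpha_{ik}\le4B^2$ and $\|F\|\le4B$;*

*(ii) all training margins of $F$ are at least $1-\zeta/\Lambda$;*

*(iii) $\|\tau F-F^*\|^2\le CB^2\sqrt{\zeta/\Lambda}$ for some $\tau\in[1/4,16]$ that does not depend on $x$;*

*(iv) $\|Z(x)/\Lambda-F(x)\|_\infty\le\zeta/\Lambda$.*

*Proof.* See Appendix B. ∎

## 3. Upper and lower bounds for the expected error

Fix a distribution with gap $\delta$ and a confidence parameter $0<\eta\le1/2$, and put
$$
\lambda=\ln\frac{nK}{\delta\eta}.
$$
Let $S(x,R)$ be the set of labels of the training points within distance $R$ of $x$.

**Proposition 3.1 (Separation at one scale).** *Let $\delta/4\le R\le\min(1,\bar M)$ and $q\ge1$. There is $G\in\mathcal H$ with $\|G\|^2\le C_lq\lambda\bar M/R^2$ such that $\langle G,\psi_{ik}\rangle\ge-\delta$ for all pairs $(i,k)$, and*
$$
\langle G,\psi_{ik}\rangle\ge1\quad\text{whenever }\operatorname{dist}(x_i,\mathcal T^k)>2R\text{ and }|S(x_i,R)|\le q .
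$$
*In particular, the choice $R=\delta/4$, $q=1$ gives $B^2\le C_l\lambda\bar M/\delta^2$.*

*Proof.* See Appendix C. ∎

A standard margin bound would now give an error of order $B^2/n$, which is about $\chi_n/\delta$. To remove the extra factor $1/\delta$, we weight each polynomial degree by its length scale. Let $\Omega$ be the operator that multiplies the component of degree $p$ by $\sqrt{\omega_p}$, where
$$
\omega_p=\max\big(\delta,(p+1)^{-1/2}\big).
$$
The number $\Gamma=\|\Omega^{-1}\phi(x)\|$ is the same for all $x\in\mathbb S$. For an integer $s\ge1$, let $\mathcal F_s(\mathcal T)$ consist of the sums $v+E$ in which $v$ is a linear combination of at most $s$ of the vectors $\phi(x_i)\otimes e_k$ and $\Gamma^2\|\Omega E\|^2\le s$.

**Proposition 3.2 (Compression).** *Every $F$ satisfying Proposition 2.3(i) belongs to $\mathcal F_s(\mathcal T)$ for some*
$$
s\le C_l\big(K+\lambda^3K^{1/3}\bar M/\delta\big).
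$$

*Proof.* See Appendix D. ∎

**Proposition 3.3 (Uniform bound).** *For fixed $s$, with probability at least $1-\eta$, every $F\in\mathcal F_s(\mathcal T)$ whose training margins are at least $3/4$ satisfies*
$$
\mathbb P\big(F\text{ has margin}\le1/4\text{ at }(X,Y)\big)\le C\,\frac{s\ln(2nK)+\ln(1/\eta)}n .
$$

*Proof.* See Appendix E. ∎

**Theorem 3.4 (Upper bound).** *Suppose that $\Lambda\ge C_l\ln(nK/\eta)$ and $m\ge C_l(n\Lambda/\delta)^C$. With probability at least $1-\eta$ over the sample and the initialization, training stops and*
$$
\mathcal E(f)\le C_l\,\lambda^4\left(K^{1/3}\,\frac{M(\mathcal T)}{n\delta}+\frac Kn\right). \tag{3}
$$
*The constant in (3) is at most polynomial in $l$.*

*Proof.* By Proposition 3.1 we may take $B_0^2=C_l\lambda n/\delta^2$. Apply Proposition 2.3 with confidence parameter $\eta/(4n)$ and with $\Lambda\ge8\zeta$. By Fubini's theorem and Markov's inequality, with probability at least $1-\eta/2$, parts (i) and (ii) hold and (iv) fails on a set of inputs of probability at most $1/n$. Then $F$ has training margins at least $3/4$. It has margin at most $1/4$ at every misclassified point where (iv) holds.

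Apply Proposition 3.3 for each $s\le n$ with confidence parameter $\eta/(2n)$, and use the value of $s$ from Proposition 3.2. If that value exceeds $n$, then (3) is trivial. The constant in (3) depends on $l$ only polynomially, through Lemma 2.2. ∎

**Theorem 3.5 (Lower bound).** *Let $K\ge8$ and $C_lK^C/n\le\chi\le K^{-1/3}$. In a suitable dimension there is a distribution with gap $\delta\ge c_lK^{-2/3}$ such that:*

*(i) $\chi_n\le\chi$, and $M(\mathcal T)\le n\delta\chi$ for every sample;*

*(ii) if $\Lambda\ge C_ln^C$ and $m\ge C_l\Lambda^C$, then with probability at least $0.9$ training stops and*
$$
\mathcal E(f)\ge c_lK^{1/3}\chi .
$$

*Proof.* See Appendix F. ∎

**Corollary 3.6 (Cube-root law).** *Let $K,\chi,\Lambda,m$ be as in Theorem 3.5. Let $\mathcal E^*(n,K,\chi)$ be the supremum of $\mathbb E\,\mathcal E(f)$ over all dimensions and all distributions with a gap $\delta\ge1/n$ for which $\chi_n\le\chi$. Then*
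$$
c_l\,K^{1/3}\chi\ \le\ \mathcal E^*(n,K,\chi)\ \le\ C_l\,K^{1/3}\chi\,\ln^4n .
$$

*Proof.* The lower bound follows from Theorem 3.5. For the upper bound, take $\eta=1/n$ in Theorem 3.4 and use $\mathbb EM(\mathcal T)\le n\delta\chi$ and $K/n\le\chi$. ∎

Since $K$ may be a small power of $n$, the corollary determines the exponent $1/3$ exactly.

**Proposition 3.7 (Averaging is necessary).** *For all large $n$ there is a distribution with $K=\lceil\ln n\rceil^3$ classes and a gap $\delta$ such that*
$$
\mathbb E\operatorname{dist}(X,\mathcal T)/\delta\le C_l\,n^{-1/3}\ln^Cn,
$$
*while the network of Theorem 3.5(ii) has $\mathcal E(f)\ge c_l$ with probability at least $0.9$.*

*Proof.* See the end of Appendix F. ∎

## 4. Discussion

The exponent $1/3$ comes from balancing two costs. A region containing more than $q$ classes uses about $q\delta$ of the tree length, so allowing all $K$ scores to be arbitrary there loses a factor $K/q$. In a region with at most $q$ classes, all scores of those classes can be raised together at a cost $\sqrt q$ in norm. This limits the weight that training places on comparisons with the absent classes. The two costs agree at $q=K^{2/3}$. The lower bound is built from regions containing this many classes.

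Jin et al. normalize their cover complexity by the cover difference, an average measure of class separation. We normalize by the gap, as they do in (1). With this normalization and the averaging over sample sizes, their linear law holds in the worst case up to logarithms, and $\sqrt K$ is a valid but not optimal coefficient. This does not contradict their fit on particular data sets.

Proposition 3.7 and Markov's inequality show that (1) requires $\kappa\le n^{-1/3+o(1)}$ on most runs in that example. Rescaling the logits cannot repair this, because it does not change the error.

The results have three limitations.

- They concern widths at which the tangent kernel governs training.
- We have not optimized the constants or the factor $\lambda^4$, and we do not claim that (3) is numerically useful on image benchmarks.
- The upper bound applies once the loss is polynomially small, but the lower bound is proved only for exponentially small loss and in high dimension. Normalized steps reach that loss in polynomially many iterations (Appendix B). We do not know whether early stopping or a fixed low dimension improves the exponent.

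## 5. Conclusion

Gradient descent on a wide ReLU network obeys a generalization bound that is linear in the averaged cover of the data, in every dimension and without any assumption on the smoothness of the trained network. In the worst case, the slope of this bound is the cube root of the number of classes, up to logarithmic factors.

## Appendix A. Proof of Lemma 2.2

Both $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients and equal $1$ at $u=1$. On $[0,1]$ we have $\kappa_1(u)\ge u$ and
$$
1-\sqrt s/2\le\kappa_0(1-s)\le1-\sqrt{2s}/\pi .
$$
Each of the $l+1$ terms of $\Theta(1-s)$ is therefore at least $(1-s)(1-\sqrt s/2)^l$. This proves the first bound. The second follows from
$$
(1-e^{-1})\sum_{p\ge t}a_p\le\Theta(1)-\Theta(1-1/t).
$$

Coefficient by coefficient, the term $j=0$ of $\Theta$ dominates $b\,u\kappa_0(u)$, where $b=\prod_{i=1}^{l-1}\kappa_0(\Sigma_i(0))$. In $u\kappa_0(u)$ the coefficient of $u$ is $1/2$, and that of $u^p$ is at least $cp^{-3/2}$ for even $p\ge2$. This gives the last two bounds with $c_l=cb$.

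Finally, $s_i=1-\Sigma_i(0)$ satisfies $s_{i+1}=\int_0^{s_i}\kappa_0(1-s)\,ds\le s_i-cs_i^{3/2}$. Thus $s_i\le C/i^2$, and $b\ge\prod_{i<l}\max(1/2,1-C/i)\ge l^{-C}$. ∎

## Appendix B. Proof of Proposition 2.3

**Step 1: Gradients near initialization.** Estimates of the following type are due to Allen-Zhu et al. (2019). We include a short proof.

Fix $x\in\mathbb S$, a class $k$ and $\eta'\le1/2$, and suppose that $m\ge C_l\ln^2(1/\eta')$. We claim that, with probability at least $1-\eta'$, we have $|Z_k(\theta_0,x)|\le C\sqrt{\ln(1/\eta')}$ and
$$
\|\nabla Z_k(\theta,x)-\nabla Z_k(\theta_0,x)\|\le C_l\,\rho\,m^{-1/6}\sqrt{\ln(m/\eta')} \tag{4}
$$
whenever $1\le\rho\le\sqrt m$ and $\|\theta-\theta_0\|\le\rho$.

Put $z_j=W_jx^{(j-1)}$, $g_j=\partial Z_k/\partial x^{(j)}$ and $b_j=\partial Z_k/\partial z_j$. Then $b_j=\sqrt{2/m}\,D_jg_j$, where $D_j$ is the diagonal activation matrix. Also $g_j=W_{j+1}^\top b_{j+1}$ for $j<l$, and $g_l$ is row $k$ of $W_{l+1}$. The nonzero blocks of the gradient are $b_jx^{(j-1)\top}$ and $x^{(l)}$.

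Standard Gaussian and binomial concentration give the bound on $Z_k$ and the following facts at initialization.

- The operator norms of $W_2,\dots,W_l$ and the norm of $g_l$ are at most $3\sqrt m$. Hence $\|b_j\|\le C_l$.
- We have $1/2\le\|x^{(j)}\|\le2$.
- At most $Cm^{2/3}$ coordinates of $z_j$ have absolute value at most $m^{-1/3}$.

For $j<l$, let $P$ be the orthogonal projection onto $x^{(j)}$. Given the lower layers, $W_{j+1}(I-P)$ is independent of $b_{j+1}$. So $(I-P)g_j$ is conditionally a centered Gaussian with covariance at most $\|b_{j+1}\|^2I$. By homogeneity, $Pg_j=Z_kx^{(j)}/\|x^{(j)}\|^2$. It follows that $\|g_j\|_\infty\le C_l\sqrt{\ln(m/\eta')}$, and this also holds for $j=l$.

Now denote by $\Delta$ the change from $\theta_0$ to $\theta$. Forward induction gives $\|\Delta z_j\|\le C_l\rho$ and $\|\Delta x^{(j)}\|\le C_l\rho/\sqrt m$. Thus at most $C_l\rho^2m^{2/3}$ entries of $D_j$ change. With $\Delta b_{l+1}=0$, we obtain
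$$
\|\Delta b_j\|\le C_l\big(\rho\, m^{-1/6}\|g_j\|_\infty+\|\Delta b_{j+1}\|+\rho/\sqrt m\big),
$$
and backward induction proves (4).

**Step 2: The kernel.** Theorem 3.1 of Arora et al. (2019) states the following for this network with one output and fixed unit inputs $x',x''$. If $m\ge Cl^6\varepsilon^{-4}\ln(l/\eta')$, then with probability at least $1-\eta'$,
$$
|\langle\nabla Z_k(\theta_0,x'),\nabla Z_k(\theta_0,x'')\rangle-\Theta(x'\cdot x'')|\le(l+1)\varepsilon .
$$
For $k'\ne k$, the product $\langle\nabla Z_k(\theta_0,x'),\nabla Z_{k'}(\theta_0,x'')\rangle$ is linear in row $k'$ of $W_{l+1}$. Its coefficient vector is independent of that row and has norm at most $C_l/\sqrt m$ on the norm events of Step 1. So its absolute value is at most $C_l\sqrt{\ln(1/\eta')/m}$, except with probability $C\eta'$.

Take $\rho=C_l\Lambda B_0^2$ and $\varepsilon=c_l/(\Lambda B_0^2)$, and take a union bound over the classes and the inputs in $\mathcal T\cup\{x\}$. With probability at least $1-\eta$, the initial logits at these inputs are bounded by $C\sqrt{\ln(nK/\eta)}$, and
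$$
|\langle\nabla Z_k(\theta,x'),\nabla Z_{k'}(\theta',x'')\rangle-\mathbf 1_{k=k'}\Theta(x'\cdot x'')|\le\varepsilon \tag{5}
$$
for all $\theta,\theta'$ within $\rho$ of $\theta_0$. We work on this event.

**Step 3: The dynamics.** At step $t$ let $p_{ik}=f_k(x_i)$ for $k\ne y_i$. Then
$$
-\nabla L=\frac1n\sum p_{ik}\nabla(Z_{y_i}-Z_k)(x_i).
$$
Define $F^{(0)}=0$ and
$$
F^{(t+1)}=F^{(t)}+\frac{\beta_t}n\sum p_{ik}\psi_{ik},\qquad s_t=\frac{\beta_t}n\sum p_{ik},\qquad S_t=\sum_{t'<t}s_{t'},\qquad N_t=\|F^{(t)}\|.
$$
The step size condition gives $s_t\le1$. Also $S_t\le\langle F^{(t)},F^*\rangle\le BN_t$.

As long as $S_t\le4\Lambda B^2$, the iterates remain within $C_lS_t\le\rho$ of $\theta_0$. Integrating the gradient along the segment from $\theta_0$ to $\theta_t$ and using (5) gives
$$
\|Z(\theta_t,x')-F^{(t)}(x')\|_\infty\le C\sqrt{\ln(nK/\eta)}\qquad(x'\in\mathcal T\cup\{x\}). \tag{6}
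$$

Let $\mu_{ik}=Z_{y_i}(x_i)-Z_k(x_i)$, $\mu=\min\mu_{ik}$ and $\mu_+=\max(\mu,0)$. We have $p_{ik}\le e^{-\mu_{ik}}$ and $\sum p_{ik}\ge1/(1+e^\mu)$. Jensen's inequality gives
$$
\frac{\sum p_{ik}\mu_{ik}}{\sum p_{ik}}\le\ln\frac{nK}{\sum p_{ik}}\le\mu_++\ln(2nK).
$$
Before stopping, $e^{-\Lambda}<L\le Ke^{-\mu}$, so $\mu\le\Lambda+\ln K$. By the definition of $B$, the least training margin of $F^{(t)}$ is at most $N_t/B$. Combining these facts with (6) and $\|\psi_{ik}\|^2=2(l+1)$ yields
$$
N_{t+1}^2\le N_t^2+2s_t\big(\min(N_t/B,\Lambda)+\zeta\big). \tag{7}
$$
Summing gives $N_{t+1}^2\le4\Lambda S_{t+1}\le4\Lambda BN_{t+1}$. Hence $N_{t+1}\le4\Lambda B$ and $S_{t+1}\le4\Lambda B^2$. By induction, these bounds and (6) hold throughout training.

Some sample has loss at least $L$, so $s_t\ge\beta_t\min(1,L)/(2n)$. Training therefore stops within $8n\Lambda B^2e^\Lambda/\beta$ steps. With the largest allowed step sizes it stops within $8n\Lambda B^2$ steps.

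**Step 4: The stopping time.** Let $t$ be the stopping time and put $F=F^{(t)}/\Lambda$. Step 3 gives (i) and (iv). Every sample has loss at most $ne^{-\Lambda}\le1$, so $\mu\ge\Lambda-\ln(2n)$, and (6) gives (ii). In particular $N_t\ge B\Lambda/2$ and $S_t\ge N_t^2/(4\Lambda)\ge B^2\Lambda/16$.

Put $\epsilon_j=N_j-S_j/B\ge0$. By (7),
$$
(S_{j+1}/B+\epsilon_{j+1})^2\le(S_{j+1}/B+\epsilon_j)^2+2\zeta s_j .
$$
Thus $\epsilon_{j+1}^2\le\epsilon_j^2+2\zeta s_j$, and $\epsilon_t^2\le2\zeta S_t$. For $\tau=B^2\Lambda/S_t$ we obtain
$$
\|\tau F\|\le B\big(1+\sqrt{32\zeta/\Lambda}\big),\qquad\langle\tau F,F^*\rangle\ge B^2,
$$
which proves (iii). ∎

## Appendix C. Proof of Proposition 3.1

Let $t=\lceil8\lambda/R^2\rceil$, $r=(2t)^{-1/2}$ and $a=\sum_{t\le p\le2t}a_p\ge c_l/\sqrt t$. For $z\in\mathbb S$, let $b_z$ have components $\sqrt{a_p}\,z^{\otimes p}/a$ in the degrees $t\le p\le2t$ and zero in the other degrees. Write $b_z(x)=\langle b_z,\phi(x)\rangle$. Since $z\cdot x=1-\|z-x\|^2/2\in[0,1]$, we have
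$$
0\le b_z(x)\le e^{-t\|z-x\|^2/2},\qquad b_z(x)\ge\tfrac12\ \text{ if }\|z-x\|\le r,\qquad\langle b_z,b_{z'}\rangle=b_z(z')/a .
$$

We choose a set $\mathcal C$ of centers by the perceptron procedure (Novikoff, 1962). Start with the empty set. While some $x_i$ has $|S(x_i,R)|\le q$ and $\sum_{z\in\mathcal C}b_z(x_i)<1/2$, add it to $\mathcal C$. The centers are more than $r$ apart, so $|\mathcal C|\le2\bar M/r$ by (2). Each addition increases $\|\sum b_z\|^2$ by at most $2/a$.

Define
$$
G=4\sum_{z\in\mathcal C}b_z\otimes\sum_{k\in S(z,R)}e_k .
$$
The products $\langle b_z,b_{z'}\rangle$ are nonnegative, so
$$
\|G\|^2\le16q\Big\|\sum b_z\Big\|^2\le32q|\mathcal C|/a\le C_lq\bar Mt\le C_lq\lambda\bar M/R^2 .
$$
Furthermore,
$$
\langle G,\psi_{ik}\rangle=4\sum_{z\in\mathcal C}b_z(x_i)\big(\mathbf 1_{y_i\in S(z,R)}-\mathbf 1_{k\in S(z,R)}\big).
$$
The values $b_z(x_i)$ over centers farther than $R$ from $x_i$ sum to at most $ne^{-4\lambda}\le\delta/32$. Every other center has $y_i\in S(z,R)$ and contributes a nonnegative term. Thus $\langle G,\psi_{ik}\rangle\ge-\delta$.

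If $\operatorname{dist}(x_i,\mathcal T^k)>2R$, every center within $R$ of $x_i$ also has $k\notin S(z,R)$. If in addition $|S(x_i,R)|\le q$, then $\sum_zb_z(x_i)\ge1/2$. Hence $\langle G,\psi_{ik}\rangle\ge4(1/2-\delta/16)\ge1$. ∎

## Appendix D. Proof of Proposition 3.2

**Step 1: The weighted norm.** Summing Lemma 2.2 over dyadic blocks gives
$$
\sum_{p<\delta^{-2}}a_p\sqrt{p+1}\le C_l\lambda,\qquad\sum_{p\ge\delta^{-2}}a_p\le C_l\delta .
$$
Hence $\Gamma^2=\sum a_p/\omega_p\le C_l\lambda$.

Let $x,x'\in\mathbb S$ and $\rho\ge\max(\delta,\|x-x'\|)$. We have $1-(x\cdot x')^p\le\min(1,p\rho^2/2)$. Also $p\omega_p\le\sqrt p$ for $p<\delta^{-2}$, and $\omega_p=\delta$ for the other $p$. Therefore
$$
\|\Omega(\phi(x)-\phi(x'))\|^2=2\sum_p\omega_pa_p\big(1-(x\cdot x')^p\big)\le C_l\lambda\rho^2 . \tag{8}
$$

**Step 2: Anchors.** Put $q=K^{2/3}$. Let $R_i\in[\delta,\infty]$ be the least radius with $|S(x_i,R_i)|>q$, or $\infty$ if there is none. For $k\ne y_i$ define
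$$
D_{ik}=\min\big(\operatorname{dist}(x_i,\mathcal T^k),\,R_i,\,\bar M,\,2\big)\ge\delta .
$$
We select pairs $(z,k)$ of a training input and a class, called *anchors*, in three ways.

1. Take a maximal set of training inputs with pairwise distances at least $\delta$, and pair each with its own label. There are at most $2\bar M/\delta$ of these. Every training input is at distance less than $\delta$ from one of them, which then has the same label.
2. Go through the $x_i$ with finite $R_i$ in increasing order of $R_i$. Keep $x_i$ if it is farther than $4R_i$ from all points already kept, and pair each kept point with all $K$ classes. The balls of radii $R_i$ around the kept points are more than $2\delta$ apart, and each contains more than $q$ points with distinct labels. By (2), at most $2\bar M/(q\delta)$ points are kept.
3. Pair $x_1$ with all $K$ classes.

There are at most $K+4K^{1/3}\bar M/\delta$ anchors. For each $(i,k)$ there is an anchor $(z,y_i)$ with $\|z-x_i\|\le\delta$. There is also an anchor $(z',k)$ with $\|z'-x_i\|\le4D_{ik}$, as one sees by considering which term attains the minimum in $D_{ik}$. Put
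$$
g_{ik}=(\phi(x_i)-\phi(z))\otimes e_{y_i}-(\phi(x_i)-\phi(z'))\otimes e_k .
$$
Then $F=v_0+\sum\alpha_{ik}g_{ik}$, where $v_0$ is spanned by the vectors $\phi(z)\otimes e_k$ of the anchors. By (8), $\|\Omega g_{ik}\|^2\le C_l\lambda D_{ik}^2$.

**Step 3: Comparisons with distant classes have little weight.** We bound $V=\sum\alpha_{ik}D_{ik}$. Each $D_{ik}$ lies in $(2R,4R]$ for one of at most $C\lambda$ radii $R=2^j\delta/4\le\min(1,\bar M)$, $j\ge0$.

Let $G$ be given by Proposition 3.1 for such an $R$ and our $q$. If $D_{ik}>2R$, then $\langle G,\psi_{ik}\rangle\ge1$. Since all $\alpha_{ik}$ are nonnegative,
$$
\sum_{D_{ik}>2R}\alpha_{ik}\le\langle F,G\rangle+\delta\sum\alpha_{ik}\le C_lB\frac{\sqrt{q\lambda\bar M}}R+4\delta B^2 .
$$
Multiply by $4R$, sum over the radii, and use $B^2\le C_l\lambda\bar M/\delta^2$. This gives
$$
V\le C_l\lambda^2K^{1/3}\bar M/\delta .
$$

**Step 4: Sampling.** We use Maurey's argument (Pisier, 1981), and may assume that $V>0$. Draw $s'$ pairs independently with probabilities $\alpha_{ik}D_{ik}/V$, and average the vectors $Vg_{ik}/D_{ik}$. The average has mean $F-v_0$. After applying $\Omega$, its variance is at most $C_l\lambda V^2/s'$. Some realization $v_1$ therefore satisfies
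$$
\Gamma^2\|\Omega(F-v_0-v_1)\|^2\le C_l\lambda^2V^2/s' .
$$
The right side is at most $s'$ for $s'=\lceil C_l\lambda V\rceil$. The sum $v_0+v_1$ uses the anchors and at most $2s'$ further vectors $\phi(x_i)\otimes e_k$. This gives the stated value of $s$. ∎

## Appendix E. Proof of Proposition 3.3

We combine the double-sample argument of Vapnik and Chervonenkis (1971) with a perceptron covering as in Zhang (2002).

Let $\varepsilon n\ge8$. Suppose that some $F\in\mathcal F_s(\mathcal T)$ with training margins at least $3/4$ has margin at most $1/4$ with probability greater than $\varepsilon$. With probability at least $1/2$, it then has margin at most $1/4$ on at least $\varepsilon n/2$ points of an independent sample $\mathcal T'$ of size $n$.

Condition on the combined sample $\mathcal U$, leaving random the swaps between the $i$-th points of $\mathcal T$ and $\mathcal T'$. For every outcome of the swaps, $\mathcal F_s(\mathcal T)\subseteq\mathcal F_s(\mathcal U)$.

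Let $v+E\in\mathcal F_s(\mathcal U)$. The vectors $w_{xk}=\Omega^{-1}\phi(x)\otimes e_k$, for $x\in\mathcal U$, have norm $\Gamma$ and satisfy $E_k(x)=\langle\Omega E,w_{xk}\rangle$. Start with $E'=0$. Whenever $|E_k(x)-E'_k(x)|>1/10$, add $\pm w_{xk}/(10\Gamma^2)$ to $\Omega E'$, with the sign of the difference. This decreases $\|\Omega(E-E')\|^2$ by at least $1/(100\Gamma^2)$. The process ends within $100s$ steps, so there are at most $(4nK+1)^{100s}$ possible results $E'$.

There are at most $(2nK)^s$ choices of the vectors spanning $v$. Fix them and $E'$. The set of points of $\mathcal U$ at which $v+E'$ has margin below $1/2$ is determined by the signs of at most $2nK$ affine functions of $s$ coefficients. It therefore has at most $(2nK+1)^s$ possible values. In total there are at most $(2nK)^{Cs}$ such sets.

The margins of $v+E$ and $v+E'$ differ by at most $1/5$ on $\mathcal U$. So the set associated with $F$ avoids $\mathcal T$ and contains at least $\varepsilon n/2$ points of $\mathcal T'$. For a fixed set, this has probability at most $2^{-\varepsilon n/2}$ under the swaps. The failure probability is thus at most $2(2nK)^{Cs}2^{-\varepsilon n/2}$, which proves the claim. ∎

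## Appendix F. Proofs of Theorem 3.5 and Proposition 3.7

The distribution has *decoy* points, which make a shared linear rule attractive, and *target* points, which that rule misclassifies. Training keeps the rule and corrects it only at the targets it has seen. A competition of this type between a simple feature and memorization also appears in Sagawa et al. (2020) and Shah et al. (2020).

Let $h=\lfloor K^{1/3}\rfloor\ge2$. Put $\delta=c'/h^2$, where $c'\le1$ depends only on $l$ and is fixed in Step 3. Let $Q$ be the largest multiple of $h^3$ with $C'Qh^3\le n\chi$, where $C'\ge4$ depends only on $l$ and is fixed in Step 2. Put $r=Q^{-1/3}$.

We write $O^*(a)$ for a quantity bounded in absolute value by $C_lh^Ca$. By the hypothesis on $n\chi$, we have $Q\ge c_ln\chi/h^3$, and we may assume that $Q^{1/6}$ exceeds each of the finitely many factors $C_lh^C$ that occur below. Also $Qh^4\le n/4$.

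**Step 1: The distribution.** We use $h^3$ of the classes, written $(b,j)$ with $b\le h$ and $j\le h^2$. A *type* is an ordered pair $(y,k)$ of distinct classes with the same second index. There are $h^3(h-1)$ types.

The support is divided into *cells*, and each cell is divided into *sites*. Take distinct coordinate vectors of $\mathbb R^d$: one vector $\xi_0$, and one for each type, each cell and each site. A point of type $(y,k)$ and *height* $w$ is
$$
x=x^\circ+\sqrt{\tfrac12-\delta^2}\;\xi_{\rm cell}+\delta\,\xi_{\rm site},\qquad x^\circ=\frac{\cos(rw)\,\xi_0+\sin(rw)\,\xi_{yk}}{\sqrt2}.
$$
Its label is $y$ or $k$, and we call the other of these two classes its *rival*. A height $A\in[2h,C_lh^2]$ is chosen in Step 3.

- **Targets.** For each $b\le h$ there are $Q$ cells. Each has one site for every $j\le h^2$. With $y=(b,j)$, that site contains one point of each of the $h-1$ types $(y,k)$. These points have label $y$, height $A$ and probability $1/n$.
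- **Decoys.** For each pair of opposite types $(y,k)$ and $(k,y)$ there are $Q/h^3$ cells. Each has $2h^2$ sites with one point each. Half of the points have type $(y,k)$ and label $k$, and half have type $(k,y)$ and label $y$. They have height $1/2$ and probability $h/n$.
- **One extra point.** It is alone in its cell. It has some type $(y,k)$, label $k$ and height $2$. It carries the remaining probability, which is at least $1-2Qh^4/n\ge1/2$.

Each type has $Q$ targets, all in different cells, and $Q/h$ decoys. All points lie in $\mathbb S$. Differently labeled points lie in different sites, so the distribution has gap $\delta$.

**Step 2: The cover.** There are at most $2Qh$ cells, $2Qh^3$ sites and $2Qh^4$ points. We may assume that $rAh\le\delta$. Sites then have diameter at most $2rA$, and cells have diameter at most $2\delta$.

In any sequence of support points, consider the first visits to each cell, to each site and to each point. The distances to the nearest predecessors sum to at most
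$$
\sqrt2\cdot2Qh+2\delta\cdot2Qh^3+2rA\cdot2Qh^4\le C'\delta Qh^3\le n\delta\chi
$$
for $C'=8+3/c'$. This proves part (i).

**Step 3: Weights.** Call a support point *seen* if it occurs in $\mathcal T$. Put
$$
\gamma_1=\Theta(1-\delta^2)-\Theta(1/2),\qquad\gamma_2=\Theta(1)-\Theta(1-\delta^2),\qquad\gamma=\gamma_1+\gamma_2 .
$$
By Lemma 2.2, $c_l\le\gamma\le C_l$ and $c_l\delta^2\le\gamma_2\le C_l\delta$.

Unseen points and the extra point get weight zero. In a target site with $N$ seen points, each seen point gets weight
$$
\alpha=\frac{A+1}{\gamma(N+1)} .
$$
In a decoy cell with $N_+$ and $N_-$ seen points of the two labels, the seen points get the respective weights
$$
\alpha_\pm=\frac{\gamma_2+2\gamma_1N_\mp}{4\gamma_2\big(\gamma_2+\gamma_1(N_++N_-)\big)} .
$$
Direct calculation gives
$$
2\gamma_2\alpha_\pm+2\gamma_1(N_\pm\alpha_\pm-N_\mp\alpha_\mp)=\tfrac12,\qquad\frac{N_\mp}{4\gamma_2h^2}\le\alpha_\pm\le\frac1{2\gamma_2}. \tag{9}
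$$

Let $\nu_1$ and $\nu_2$ be the expected total weights of the targets and of the decoys of one type. By symmetry they are the same for all types, and
$$
\nu_1=\frac{Q(A+1)\pi_1}{\gamma h},\qquad\nu_2=\frac{Q\pi_2}{\gamma_2h},
$$
where $\pi_1,\pi_2\in[c,C]$ do not depend on $A$. Indeed, $\pi_1=\frac h{h-1}\mathbb E\frac N{N+1}$. The bounds on $\pi_2$ follow from (9), because any two decoys are both seen with probability at least $1-2/e$.

Choose $A>0$ so that
$$
A\nu_1=\nu_2/2,\qquad\text{that is,}\qquad A(A+1)=\frac{\gamma\pi_2}{2\gamma_2\pi_1}. \tag{10}
$$
The right side lies between $c_l/\delta$ and $C_l/\delta^2$. A sufficiently small $c'$ therefore gives $2h\le A\le C_lh^2$.

All weights are $O^*(1)$. Resampling one training point affects at most two cells, and changes no weight if the old and new points are both the extra point. By the Efron–Stein inequality, the two total weights of a type and its number of seen targets have variance $O^*(Q)$. By Chebyshev's inequality, with probability at least $0.95$ the following hold for every type:

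- its two total weights are $(1+O^*(Q^{-1/2}))\nu_1$ and $(1+O^*(Q^{-1/2}))\nu_2$;
- between $Q/2$ and $4Q/5$ of its targets are seen.

Fix such a sample. Rescale the target weights and the decoy weights of each type so that their totals are exactly $\nu_1$ and $\nu_2$. Denote the new weights by $\alpha_x$. Each has changed by $O^*(r)$.

**Step 4: An approximate solution.** For a support point $x$ put $v_x=e_{\rm label}-e_{\rm rival}$, $\psi_x=\phi(x)\otimes v_x$ and $\phi^\perp(x)=\phi(x)-\phi(x^\circ)$. For two support points,
$$
\langle\phi^\perp(x),\phi(x')\rangle=\langle\phi^\perp(x),\phi^\perp(x')\rangle=\Theta(x\cdot x')-\Theta(x^\circ\cdot x'^\circ).
$$
This vanishes for points in different cells. Note that $x^\circ\cdot x'^\circ\in[1/2-r^2A^2,1/2]$. By Lemma 2.2 and the convexity of $\Theta$ on $[0,1]$, the product is $\gamma+O^*(r)$ within a site. It is $\gamma_1+O^*(r)$ for different sites of one cell.

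Define $\tilde F=U+P$, where $P=\sum_x\alpha_x\phi^\perp(x)\otimes v_x$ and $U$ is the element of degree one with scores
$$
U(x)=\frac{\sqrt2}r\sum_{(y,k)}(x\cdot\xi_{yk})\Big(e_k-J\sum_{k'\ne y,k}e_{k'}\Big).
$$
The scores of $P$ on the support are $O^*(1)$. We can therefore choose $J=O^*(1)$ so that, at every support point, the $\tilde F$-score of the label exceeds that of every class other than the rival by at least $1$. Since $a_1\ge c_l$, we have $\|U\|=O^*(1/r)$. Orthogonality between cells gives $\|P\|=O^*(\sqrt Q)$.

At a point of type $(y,k)$ and height $w$, we have $U_k-U_y=w+O^*(r)$. Different sites of a target cell involve disjoint sets of classes. Hence, up to errors $O^*(r)$,
$$
\langle\tilde F,\psi_x\rangle=
\begin{cases}
-A+\gamma(N+1)\alpha=1&\text{at a seen target},\\[2pt]
-A+\gamma N\alpha=1-\frac{A+1}{N+1}\le-1&\text{at an unseen target},\\[2pt]
\frac12+\frac12=1&\text{at a seen decoy, by (9)},\\[2pt]
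2&\text{at the extra point}.
\end{cases} \tag{11}
$$

Next we show that $\tilde F$ is close to $\sum\alpha_x\psi_x$. Put $\Phi_{yk}(s)=\phi\big((\cos s\,\xi_0+\sin s\,\xi_{yk})/\sqrt2\big)$. Then $\|\Phi_{yk}''\|^2\le\sum a_pp^42^{-p}\le C_l$, and
$$
\sum_x\alpha_x\phi(x^\circ)\otimes v_x=\sum_{(y,k)}\big(\nu_1\Phi_{yk}(rA)-\nu_2\Phi_{yk}(r/2)\big)\otimes(e_y-e_k).
$$
Expand around $s=0$. The constant terms cancel between opposite types, and the linear terms vanish by (10). The remainder has norm $O^*(Qr^2)$. Consequently,
$$
\Big\|\tilde F-\sum_x\alpha_x\psi_x\Big\|=O^*(1/r+Qr^2)=O^*(Q^{1/3}). \tag{12}
$$

**Step 5: The exact solution.** Let $E=F^*-\tilde F$. By (11), multiplying $\tilde F$ by a factor $1+O^*(r)$ makes all its training margins at least $1$. Thus $B=O^*(\sqrt Q)$, $\|E\|=O^*(\sqrt Q)$, and
$$
\|E\|^2+2\langle\tilde F,E\rangle=\|F^*\|^2-\|\tilde F\|^2\le O^*(rQ).
$$
By (12), $\langle\tilde F,E\rangle=\sum\alpha_x\langle E,\psi_x\rangle+O^*(Q^{5/6})$. By (11), $\langle E,\psi_x\rangle\ge-O^*(r)$ whenever $\alpha_x>0$. Since $\sum\alpha_x=O^*(Q)$, we conclude that
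$$
\|E\|^2+\sum_x\alpha_x|\langle E,\psi_x\rangle|=O^*(Q^{5/6}). \tag{13}
$$

Fix a type. For each of its $Q$ targets write
$$
\langle E,\psi_x\rangle=\langle E,\phi(x^\circ)\otimes v_x\rangle+\langle E,\phi^\perp(x)\otimes v_x\rangle .
$$
The first term is the same for all these targets. The vectors $\phi^\perp(x)\otimes v_x$ are orthogonal and have norm at most $C_l$. By Bessel's inequality and (13), the second term has absolute value at most $1/8$, with $O^*(Q^{5/6})$ exceptions.

Seen targets have weight at least $c_l$. So (13) also shows that $|\langle E,\psi_x\rangle|\le1/8$ at the seen targets, with $O^*(Q^{5/6})$ exceptions. At least $Q/2$ targets are seen, so one of them satisfies both estimates. The common first term is therefore at most $1/4$.

At least $Q/5$ targets of the type are unseen. By (11), at least $Q/10$ of them satisfy
$$
\langle F^*,\psi_x\rangle\le-1+\tfrac14+\tfrac18+O^*(r)\le-\tfrac12 .
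$$

**Step 6: The network.** Apply Proposition 2.3 at each of the at most $n$ targets, with $B_0=n$ and $\eta=1/(20n)$. Since $\Lambda\ge C_ln^C$, parts (iii) and (iv) give $\|\tau Z(x)/\Lambda-F^*(x)\|_\infty\le1/8$ at all targets, with probability at least $0.95$. The network then misclassifies every point found in Step 5. Thus, with probability at least $0.9$,
$$
\mathcal E(f)\ge\frac{h^3(h-1)Q}{10n}\ge c_lK^{1/3}\chi .
$$
This proves Theorem 3.5. ∎

**Proof of Proposition 3.7.** Use this distribution with $h=\lceil\ln n\rceil$, $K=h^3$ and $\chi=1/h$. Theorem 3.5 gives the error bound. Every site has probability at least $(h-1)/n$ and diameter at most $2rA$. Hence
$$
\mathbb E\operatorname{dist}(X,\mathcal T)\le2rA+\sqrt2\,e^{-(h-1)} .
$$
The claim follows from $Q\ge c_ln/h^4$, $A\le C_lh^2$ and $\delta=c'/h^2$. ∎
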